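# Weights versus trials: the cost of learning causal power by linear Rescorla-Wagner

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper bounds how well a generalized linear Rescorla-Wagner (GLRW) algorithm with $N$ weights can learn the power $\omega_1$ of one of $n$ causes in the noisy-or ($PC$) model. We treat *exact* algorithms, whose mean fixed point gives $\omega_1$ on an open set of powers and cause distributions. When the causes are independent fair coins, we prove that the long-run variance is at least $\omega_1(1-\omega_1)2^n/N^4$ and the convergence time is at least $2^n/N^2$. If the mean fixed point of every weight depends on the powers alone, the denominators improve to $N^2$ and $N$.

Both variance bounds, and the second time bound, are tight up to constants when $\omega_1$ is bounded away from zero and the probability of the effect under every cause pattern is bounded away from one. Tightness holds for $N\le 2^{n/4}$ in the general class and $N\le 2^{n/2}$ in the restricted class. For powers bounded by any constant below one, we also determine the exponential growth rate of the minimax variance.

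## 1 Introduction

A line of work relates the Rescorla-Wagner model [3] to probabilistic theories of causal learning [1,2,4,5,6]. Yuille [1] introduced the GLRW algorithms and showed that one of them learns the parameters of both the $\Delta P$ and the $PC$ model. That algorithm updates a weight only when its cause occurs alone. With $n$ independent fair causes, this happens once in $2^n$ trials. The sequel [2] adds weights for conjunctions of causes, of which there are exponentially many. The algorithm of [6] uses nonlinear updates instead.

We ask whether some other linear algorithm, with a moderate number of auxiliary weights, could be both exact and fast. It could not. For independent fair causes we prove the following lower bounds, where *pure* means that the mean fixed point of every weight depends only on the powers.

| Algorithms with $N$ weights | long-run variance | convergence time |
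|---|---|---|
| exact | $\omega_1(1-\omega_1)\,2^n/N^4$ | $2^n/N^2$ |
| exact and pure | $\omega_1(1-\omega_1)\,2^n/N^2$ | $2^n/N$ |

Every entry except the top right one is shown to be tight up to constants, under the conditions given in the abstract. We know of no earlier trade-off of this kind for GLRW. The memory-sample bounds of streaming estimation [7,8] count bits, whereas a GLRW weight is a real number of unlimited precision.

Section (2) describes the model. Section (3) defines the algorithms and proves the variance bounds, and Section (4) proves the time bounds. Section (5) constructs matching algorithms. Section (6) extends the variance result to strong causes.

## 2 Causal Power and Maximum Likelihood

A trial consists of a *pattern* $C\in\{0,1\}^n$ of causes and a binary effect $E$. Trials are i.i.d., and $C$ has an unknown distribution $\pi$. Put $Y=1-E$, $x_i=1-\omega_i$ and $x^c=\prod_i x_i^{c_i}$. The $PC$ model [4] is
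$$P(Y=1\mid C=c)=x^c. \tag{1}$$
Unless stated otherwise, $x\in(0,1)^n$. We write $\langle\cdot\rangle$ for expectation, $[\cdot]$ for an indicator, and $e_i$ for a unit vector.

Maximum likelihood (ML) is our benchmark. Let $\pi$ be uniform and $Z=\prod_i(1+x_i)/2$. The Fisher information for the parameters $\log x_i$ is
$$\mathcal I=\sum_{c\ne0}\pi_c\frac{x^c}{1-x^c}\,cc^T\ \succeq\ \sum_c\pi_cx^c\,cc^T\ \succeq\ Z\,\mathrm{diag}\frac{x_i}{(1+x_i)^2}.$$
The last step bounds the second moments of the product distribution $\pi_cx^c/Z$ by its covariance. Also $\mathcal I_{11}\le Z/\omega_1$. So the asymptotic variance $\sigma^2_{ML}=x_1^2(\mathcal I^{-1})_{11}$ for $\omega_1$ satisfies
$$\omega_1x_1^2/Z\ \le\ \sigma^2_{ML}\ \le\ 4/Z. \tag{2}$$
If $\prod_ix_i\ge q$, then $\sigma^2_{ML}\le4/\sqrt q$ for any number of causes.

## 3 Linear Rescorla-Wagner with Auxiliary Weights

### 3.1 Exact and pure algorithms

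A GLRW algorithm [1] updates $V\in\mathbb R^N$ by
$$\Delta V=f(Y,C)\,V+g(Y,C), \tag{3}$$
where the matrix $f$ and the vector $g$ are arbitrary functions of the trial. An affine change of coordinates turns any nonconstant affine read-out into $V_1$. So we may take $V_1$ as the output and $x_1$ as its target. With no background or preventative causes, the algorithm of [1] is
$$\Delta V_1=\alpha\,[C=e_1]\,(Y-V_1). \tag{4}$$

Write the $N\times(N+1)$ matrix $(g(Y,c)\mid f(Y,c))$ as $A_c+YB_c$, with columns numbered $0,\dots,N$. Its mean is
$$M(\pi,x)=(G\mid F)=\sum_c\pi_c(A_c+x^cB_c). \tag{5}$$
If $F$ is invertible, the mean fixed point is $V^*=-F^{-1}G$, and $v=(1,V^*)$ spans the kernel of $M$.

We call the algorithm *exact* if $F$ is invertible and $V_1^*=x_1$ on some nonempty open set of pairs $(\pi,x)$. It is *pure* if, in addition, $V^*$ depends only on $x$ on that set. Algorithm (4) is pure.

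By Cramer's rule, $V_1^*=Q(M)/D(M)$. Here $D=\det F$, and $-Q$ is the determinant of $M$ with column 1 deleted. Both are homogeneous of degree $N$ in $\pi$. Exactness therefore gives the polynomial identity
$$Q(M(\pi,x))=x_1\,D(M(\pi,x))\qquad\text{for all real vectors }\pi,x. \tag{6}$$
For a pure algorithm, $v$ is a rational function of $x$ alone. Comparing coefficients of $\pi_c$ in $Mv=0$ then gives
$$(A_c+x^cB_c)\,v(x)=0\qquad\text{for every }c. \tag{7}$$

### 3.2 Convergence time and long-run variance

Let $\rho$ be the spectral radius of the map $X\mapsto\langle(I+f)X(I+f)^T\rangle$ on symmetric matrices. Writing $f_t$ for the value of $f$ on trial $t$, we have
$$\rho=\lim_{t\to\infty}\ \sup_{|u|=1}\big\langle|(I+f_t)\cdots(I+f_1)u|^2\big\rangle^{1/t}. \tag{8}$$
The algorithm *converges* if $\rho<1$. Its *convergence time* is $\tau=1/(1-\rho)$.

By Jensen's inequality, every eigenvalue $\mu$ of $I+F$ has $|\mu|^2\le\rho$. So the rate $\lambda^*$ at which first and second moments converge, which is the criterion in [1], satisfies $\tau\le1/(1-\lambda^*)\le2\tau$.

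A convergent algorithm has a stationary distribution, with mean $V^*$ and finite covariance $\Sigma$. In stationarity, its *long-run variance* is
$$\sigma^2=\lim_{t\to\infty}t\,\mathrm{Var}\Big(\frac1t\sum_{j=1}^tV_1^j\Big).$$
Thus the time-averaged output needs asymptotically $\sigma^2/\epsilon^2$ trials to reach standard error $\epsilon$.

When $F$ is invertible, define
$$\lambda^T=-e_1^TF^{-1},\qquad\psi(Y,C)=\lambda^T(A_C+YB_C)v,\qquad s^2=\langle\psi^2\rangle .$$
Differentiating $Mv=0$ gives, for any perturbation of $M$,
$$dV_1^*=\lambda^T(dM)\,v. \tag{9}$$

The next theorem reduces the study of $\sigma^2$, and of the fluctuation $\Sigma_{11}$, to that of $s^2$. Its ingredients are standard. In particular, formula (10) below is known from linear stochastic approximation [9,10].

**Theorem 1.** *(a) A convergent algorithm satisfies $s^2\le\sigma^2\le4N\tau\,\Sigma_{11}$.*

*(b) Suppose all eigenvalues of $F$ have negative real part. Then the algorithm $(\alpha f,\alpha g)$ converges for small $\alpha>0$, and its long-run variance is $s^2+O(\alpha)$. This holds uniformly on compact sets of such $(\pi,x)$.*

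Proof. (a) Put $u_t=V^t-V^*$ and $b=fV^*+g$. Then
$$u_{t+1}=(I+F)u_t+\zeta_t,\qquad\zeta_t=(f_t-F)u_t+b_t .$$
The $\zeta_t$ are martingale differences with covariance $\Gamma=\langle(f-F)\Sigma(f-F)^T\rangle+\langle bb^T\rangle$. Summing the recursion gives
$$\sum_{j\le t}e_1^Tu_j=\lambda^T\sum_{j\le t}\zeta_j-\lambda^T(u_{t+1}-u_1).$$
Hence
$$\sigma^2=\lambda^T\Gamma\lambda=s^2+\lambda^T\langle(f-F)\Sigma(f-F)^T\rangle\lambda\ \ge\ s^2. \tag{10}$$

Next let $K(z)=e_1^T(zI-I-F)^{-1}\Gamma^{1/2}$. Then $\sigma^2=|K(1)|^2$, and by Parseval's identity $\Sigma_{11}$ is the mean of $|K|^2$ over the unit circle. Each entry of $K$ has the form $p(z)/\prod_k(z-\mu_k)$ with $\deg p<N$, where the $\mu_k$ are the eigenvalues of $I+F$. This space of functions has the Takenaka-Malmquist orthonormal basis [11]
$$\phi_k(z)=\frac{\sqrt{1-|\mu_k|^2}}{z-\mu_k}\prod_{j<k}\frac{1-\bar\mu_jz}{z-\mu_j},\qquad k=1,\dots,N.$$
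We have $|\phi_k(1)|^2\le(1+|\mu_k|)^2/(1-|\mu_k|^2)\le4\tau$. Cauchy-Schwarz now gives $|K(1)|^2\le4N\tau\Sigma_{11}$.

(b) The second-moment map of the scaled algorithm is $\mathrm{Id}+\alpha\mathcal L_\alpha$, where $\mathcal L_\alpha X=FX+XF^T+\alpha\langle fXf^T\rangle$. The eigenvalues of $\mathcal L_0$ have negative real part. So for small $\alpha$, locally uniformly, $\rho<1$ and $\Sigma=-\alpha\mathcal L_\alpha^{-1}\langle bb^T\rangle=O(\alpha)$. Scaling changes neither $s^2$ nor $\lambda^T(f-F)$, and (10) gives the result. ∎

### 3.3 How Many Patterns Can GLRW Use?

Any trial may change any weight. Nevertheless, the fixed point of an exact algorithm responds, to first order, to the outcomes of only a few patterns.

**Theorem 2.** *For every exact algorithm with $N$ weights there is a set $T$ of at most $N^4$ patterns with the following property. At every $(\pi,x)$ where $F$ is invertible, $\psi=0$ almost surely on trials with $C\notin T$, and*
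$$s^2\ \ge\ \frac{\omega_1x_1^2}{\sum_{c\in T,\ c_1=1}\pi_cx^c}\ \ge\ \frac{\omega_1(1-\omega_1)}{\pi(T)}. \tag{11}$$
*If the algorithm is pure, then $|T|\le N^2$.*

Proof. We begin with a count. Let $L$ be a $k$-dimensional vector space of rational functions of $x$, over any field of coefficients. We claim that at most $\binom k2$ nonzero patterns $c$ admit a nonzero $h\in L$ with $x^ch\in L$.

To see this, multiply $L$ by a common denominator and order monomials lexicographically. By Gaussian elimination, the nonzero elements of $L$ have exactly $k$ distinct leading exponents. The leading exponent of $x^ch$ is that of $h$ plus $c$. So $c$ is the larger minus the smaller of two of these $k$ exponents, which proves the claim.

Now treat the $\pi_c$ as independent indeterminates, so that $\lambda$ and $v$ are rational in $(\pi,x)$. By (6), $V_1^*=x_1$ identically. Put $h_c=\lambda^TB_cv$. Differentiating with respect to $\pi_c$ and $x_1$, using (9), gives
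$$\lambda^TA_cv=-x^ch_c,\qquad\sum_{c:\,c_1=1}\pi_cx^ch_c=x_1. \tag{12}$$

Let $T$ be the set of nonzero $c$ for which the rational function $h_c$ is nonzero. Let $L$ be the span of the $N(N+1)$ products $\lambda_iv_j$ over the field $\mathbb R(\pi)$. By (12), both $h_c$ and $x^ch_c$ lie in $L$. Hence $|T|\le\binom{N^2+N}2\le N^4$.

If the algorithm is pure and $c\in T$, then $B_cv$ has a nonzero entry $h$. By (7), both $h$ and $x^ch$ lie in the span of $v_0,\dots,v_N$. Hence $|T|\le\binom{N+1}2\le N^2$.

All these functions are defined wherever $F$ is invertible. There, (12) gives $\psi(Y,c)=h_c(Y-x^c)$. This vanishes for nonzero $c\notin T$, and almost surely for $c=0$. Cauchy-Schwarz applied to the second identity in (12) gives
$$x_1^2\le\Big(\sum_c\pi_ch_c^2x^c(1-x^c)\Big)\Big(\sum_{c\in T,\ c_1=1}\frac{\pi_cx^c}{1-x^c}\Big).$$
The first factor is $s^2$. Since $x^c\le x_1$ when $c_1=1$, (11) follows. ∎

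For uniform $\pi$, Theorems 1 and 2 show that every convergent exact algorithm obeys
$$\sigma^2\ge\omega_1(1-\omega_1)\frac{2^n}{N^4},\qquad\tau\,\Sigma_{11}\ge\omega_1(1-\omega_1)\frac{2^n}{4N^5}. \tag{13}$$

The proof also settles the case without auxiliary weights, where $N=n$ and $V^*=x$. The leading exponents are then $0,e_1,\dots,e_n$, so $T\subseteq\{e_1,\dots,e_n\}$ and $\sigma^2\ge\omega_1(1-\omega_1)/\pi_{e_1}$. Algorithm (4) attains this value as $\alpha\to0$, so it is optimal in that class.

## 4 Convergence Time

Theorem 2 concerns accuracy after convergence. We now show that convergence itself is slow, because it must wait for one of a few patterns. We use Dieudonné's theorem [12]: a linear space of singular real $N\times N$ matrices has dimension at most $N^2-N$.

**Theorem 3.** *For every exact algorithm with $N$ weights there is a set $S$ of at most $N^2$ patterns such that $\rho\ge1-\pi(S)$ at every $(\pi,x)$. If the algorithm is pure, we may take $|S|\le N$. So for uniform $\pi$, a convergent exact algorithm has $\tau\ge2^n/N^2$, and a pure one has $\tau\ge2^n/N$.*

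Proof. It suffices to find $S$ such that $F(\pi',x)$ is singular whenever $\pi'(S)=0$. To see why, assume $\pi(S)<1$ and let $\pi'$ be $\pi$ conditioned to avoid $S$. Choose a unit vector $u$ with $F(\pi',x)u=0$. The first $t$ trials avoid $S$ with probability $(1-\pi(S))^t$. Given this event, $(I+f_t)\cdots(I+f_1)u$ has mean $u$, and so has mean square at least 1. Then (8) gives $\rho\ge1-\pi(S)$.

*The general case.* Set $x_i=\eta^{2^{i-1}}$. Then $x^c=\eta^{k(c)}$, where the integers $k(c)$ are distinct, and positive for $c\ne0$. Let $W(\eta)$ be the span of the matrices $A_c+\eta^{k(c)}B_c$. By (6),
$$Q=\eta D\quad\text{on }W(\eta). \tag{14}$$

Consider linear functionals $\varphi_\eta$ on $N\times(N+1)$ matrices whose coefficients are polynomials in $\eta$. Let $\mathcal P$ be the $\mathbb R[\eta]$-module of those satisfying
$$\varphi_\eta(A_c)=-\eta^{k(c)}\varphi_\eta(B_c)\qquad\text{for all }c. \tag{15}$$
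Let $W_0$ be the common kernel of the functionals $\varphi_0$, for $\varphi\in\mathcal P$.

We claim that $Q$ vanishes on $W_0$. The quotient of the module of all such functionals by $\mathcal P$ is finitely generated and torsion-free, and hence free. So a basis of $\mathcal P$ extends to a basis of the whole module, and it remains linearly independent at every value of $\eta$. The orthogonal projection onto its common kernel is therefore continuous in $\eta$. This kernel is $W_0$ at $\eta=0$. By a rank count, it equals $W(\eta)$ for all but finitely many $\eta$. Thus each element of $W_0$ is a limit of elements of $W(\eta)$ as $\eta\to0$, and (14) proves the claim.

So deleting column 1 maps $W_0$ onto a space of singular matrices. The kernel of this map has dimension at most $N$. Dieudonné's theorem gives $\dim W_0\le N^2$.

Setting $\eta=0$ in (15) shows that $A_0+B_0\in W_0$, and that $A_c\in W_0$ for $c\ne0$. Define
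$$S=\{c\ne0:\ B_c\notin W_0\}.$$
A real vector space is not a finite union of proper subspaces. So some $\varphi\in\mathcal P$ has $\varphi_0(B_c)\ne0$ for all $c\in S$. By (15), for $c\in S$ the polynomial $\varphi_\eta(A_c)$ vanishes at $0$ to order exactly $k(c)$. These orders are distinct, so the $A_c$ with $c\in S$ are linearly independent elements of $W_0$. Hence $|S|\le N^2$.

If $\pi'(S)=0$, then $M(\pi',x)\in W_0$ for every $x$. By (6), $x_1D=Q=0$, so $F(\pi',x)$ is singular.

*The pure case.* Clear denominators in $v(x)$ to get a polynomial vector $p(x)$, with $p_1=x_1p_0$. Let $\gamma$ be the lexicographically lowest exponent occurring in $p$, and let $w\ne0$ be the vector of coefficients of $x^\gamma$. Minimality of $\gamma$ gives $w_1=0$. The coefficient of $x^\gamma$ in $(A_c+x^cB_c)p=0$ gives $(A_0+B_0)w=0$, and $A_cw=0$ for $c\ne0$.

Define $S=\{c\ne0:B_cw\ne0\}$. For $c\in S$, some entry of $A_cp=-x^cB_cp$ has lowest exponent $\gamma+c$. The span of the entries of $p$ has at most $N+1$ lowest exponents, and one of them is $\gamma$. Hence $|S|\le N$.

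If $\pi'(S)=0$, then $M(\pi',x)w=0$. Were $F(\pi',x)$ invertible, $w$ would be a nonzero multiple of $(1,x_1,\dots)$. This contradicts $w_1=0$. ∎

Theorems 2 and 3 also hold with a background cause of known power $\omega_0<1$, as in Section (5) of [1]. Then $P(Y=1\mid c)=(1-\omega_0)x^c$, and the constant factor affects neither count. The only change is that $\psi$ need not vanish on the empty pattern, which does not enter (11).

The $\Delta P$ model behaves differently. For uniform $\pi$ we have $\langle CC^T\rangle\succeq I/4$. So the basic algorithm $\Delta V=\alpha C(E-C^TV)$ with $\alpha=1/n$ learns that model with $n$ weights, $\tau\le4n$ and $s^2\le1$.

## 5 Algorithms that Attain the Bounds

### 5.1 Attaining the variance bounds

The proof of Theorem 2 suggests writing each pattern as a sum of four pieces and keeping a few weights for each piece. The construction uses three familiar ideas: one-step correction of a crude estimate [13], residuals divided by a multiplicative factor [14], and baby-step giant-step evaluation of polynomials [15].

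Call a nonempty family of patterns *down-closed* if deleting a cause from a member gives a member.

**Theorem 4.** *Let $\mathcal D_1,\dots,\mathcal D_4$ be down-closed families of size at most $d$, supported on disjoint subsets of $\{2,\dots,n\}$. Put $\mathcal A=\mathcal D_1+\mathcal D_2$ and $\mathcal B=\mathcal D_3+\mathcal D_4$. There are an exact algorithm with at most $9d$ weights, and a pure algorithm with at most $2|\mathcal A|+|\mathcal B|$ weights, with the following properties. The eigenvalues of $F$ are negative for all $\pi$ of full support and all $x\in(0,1]^n$. For uniform $\pi$,*
$$s^2\le\frac{2^{n+1}}{|\mathcal A|\,|\mathcal B|\,\min_{a\in\mathcal A,\,b\in\mathcal B}x^{a+b}}. \tag{16}$$

Proof. We define a function $R$ of the distribution of $(Y,C)$, realize it as a fixed point in two ways, and then compute $s^2$.

*The function.* Let $z_i=\langle Y[C=e_i]\rangle/\langle[C=e_i]\rangle$. Let $\chi$ indicate that $C=C_1e_1+a+b$ for some $a\in\mathcal A$ and $b\in\mathcal B$; these are then determined by $C$. Put
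$$\Phi=\big\langle\chi\,(C_1-z_1(1-C_1))\,z^{-a}(Y-z^C)\big\rangle,\qquad\kappa=|\mathcal A|\,\langle Y[C\in\mathcal B]\rangle,\qquad R=z_1+\Phi/\kappa.$$
Under model (1), for any $\pi$ of full support, $z=x$ and $\Phi=0$. So $R=x_1$. Expanding $\Phi$ gives
$$\Phi=\langle\chi C_1Y\,z^{-a}\rangle-\langle\chi(1-C_1)Y\,z_1z^{-a}\rangle-\langle\chi(2C_1-1)\,z_1z^b\rangle. \tag{17}$$

*Building blocks.* We create weights in sequence, and relabel the last one as the output. Let $U,U',U_j$ denote earlier weights or constants. A new weight $V$ can be given any of these updates.

| $\Delta V$ | mean fixed point |
|---|---|
| $[C=e_i]\,(U+YU'-V)$ | $U+z_iU'$ |
| $[C=e_i]\,(YU+U'-YV)$ | $U+U'/z_i$ |
| $\sum_jr_j(Y,C)U_j-V$ | $\sum_j\langle r_j\rangle U_j$ |

The output has the update
$$\Delta V=\sum_jr_j(Y,C)U_j+|\mathcal A|\,Y[C\in\mathcal B]\,(U-V),$$
where $U$ holds $z_1$. Its mean fixed point is $z_1+\sum_j\langle r_j\rangle U_j/\kappa$. In any algorithm built this way, $F$ is triangular with negative diagonal.

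*The pure algorithm.* Keep weights for $z^{-a}$ with $a\ne0$, for $z_1z^{-a}$, and for $z_1z^b$ with $b\ne0$. The families are down-closed, so each is obtained by one multiplication or division. By (17), $\Phi$ has the form $\sum_j\langle r_j\rangle U_j$ in these weights and the constant 1. Adding the output gives $2|\mathcal A|+|\mathcal B|-1$ weights. Under (1), all their fixed points depend only on $x$.

*The general algorithm.* Each term of (17) has the form
$$\sum_{p'\in\mathcal D'}y^{p'}\sum_{p\in\mathcal D}\langle r_{p,p'}\rangle\,w\,y^p .$$
Here $(\mathcal D,\mathcal D')$ is $(\mathcal D_1,\mathcal D_2)$ or $(\mathcal D_3,\mathcal D_4)$, $y$ is $1/z$ or $z$, and $w$ is $1$ or $z_1$.

The values $wy^p$ take at most $d-1$ new weights. The inner sums $X_{p'}$ take at most $d$. The outer sum is evaluated by Horner's rule. Remove a maximal nonzero $p'$ from $\mathcal D'$, choose $i$ with $p'_i=1$, and replace $X_{p'-e_i}$ by a new weight holding $X_{p'-e_i}+y_iX_{p'}$. This preserves the sum and keeps the family down-closed. After at most $d-1$ steps, $X_0$ holds the whole term. The three terms, $z_1$ and the output take at most $3(3d-2)+2\le9d$ weights.

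*The variance.* In both algorithms, $V_1^*=R$ for all signed distributions of $(Y,C)$ with total mass one near the model. By (9), $\psi(y,c)$ is the derivative of $R$ as the distribution moves toward the point mass at $(y,c)$.

Take $\pi$ uniform. Hold the distribution in (17) at the model, and treat $z$ as free. The third term vanishes, leaving
$$\Phi=(x_1-z_1)\,2^{-n}\sum_{a,b}x^{a+b}z^{-a},\qquad\text{while}\qquad\kappa=2^{-n}|\mathcal A|\sum_bx^b .$$
At $z=x$, therefore, $\partial\Phi/\partial z_1=-\kappa$ and the other partial derivatives vanish. So changes in $z$ have no first-order effect on $R$. Neither do changes in $\kappa$, since $\Phi=0$. Hence
$$\psi=\kappa^{-1}\chi\,(C_1-x_1(1-C_1))\,x^{-a}(Y-x^C).$$
When $\chi=1$, the conditional variance of $Y$ is at most $x^{a+b}$. Summing over both values of $C_1$ gives
$$s^2\le\frac{2^{1-n}}{\kappa^2}\sum_ax^{-a}\sum_bx^b=\frac{2^{n+1}\sum_ax^{-a}}{|\mathcal A|^2\sum_bx^b},$$
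which implies (16). ∎

The fixed points of the inner sums $X_{p'}$ depend on how often patterns occur. By Theorem 2, weights of this kind are necessary to pass from $N^2$ to $N^4$.

### 5.2 Attaining the time bound for pure algorithms

The algorithms of Theorem 4 wait for single-cause trials, so they converge slowly. Fast convergence needs a different construction.

Choose disjoint sets $J,J'$ of $k\ge1$ causes each, with $1\in J'$, and put $m=2^k$. Keep a weight $U_a$ for each nonzero pattern $a$ on $J$, and a weight $W_b$ for each pattern $b$ on $J'$. Fix $U_0=1$. On a trial with $C=a+b$, put $\varepsilon=YU_a-W_b$ and update
$$\Delta W_b=\alpha\varepsilon,\qquad\begin{cases}\Delta U_a=-\alpha\varepsilon&\text{if }a\ne0,\\ \Delta U_{a'}=\alpha\varepsilon\ \text{ for all }a'\ne0&\text{if }a=0.\end{cases} \tag{18}$$
Other trials are ignored. The output is $W_{e_1}$.

**Theorem 5.** *Let $0<q<1$ and $\alpha=q/10$. Algorithm (18) is pure and has $2m-1$ weights. If $\pi$ is uniform and $\prod_ix_i\ge q$, it converges with $\tau\le20\cdot2^n/(q^2m)$.*

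Proof. The difference $(u,w)$ of two runs on the same data obeys (18) with $\varepsilon=Yu_a-w_b$ and $u_0=0$. The terms in $w$ cancel from the mean update of $u$, so for $a\neq0$ and all $b$,
$$\langle\Delta u_a\rangle=-\alpha2^{-n}u_a\sum_bx^{a+b},\qquad\langle\Delta w_b\rangle=\alpha2^{-n}\Big(\sum_ax^{a+b}u_a-mw_b\Big).$$

Put $\beta=\alpha m2^{-n}$. We have $q\le x^{a+b}\le1$ and $\sum_{a,b}|u_aw_b|\le m|u||w|$. Hence
$$2u^T\langle\Delta u\rangle\le-2q\beta|u|^2,\qquad2w^T\langle\Delta w\rangle\le\beta(|u|^2-|w|^2).$$
Also $\varepsilon^2\le2u_a^2+2w_b^2$, with $\varepsilon^2=w_b^2$ when $a=0$. Hence
$$\langle|\Delta u|^2\rangle\le\alpha\beta(2|u|^2+3|w|^2),\qquad\langle|\Delta w|^2\rangle\le\alpha\beta(2|u|^2+2|w|^2).$$
So $\Psi=|u|^2+q|w|^2$ satisfies
$$\langle\Delta\Psi\rangle\le\beta\big((4\alpha-q)|u|^2+(5\alpha-q)|w|^2\big)\le-\tfrac12q\beta\,\Psi .$$
By (8), $\rho\le1-q\beta/2$, which is the stated bound on $\tau$.

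In particular, $F$ is invertible at these $(\pi,x)$ and in a neighbourhood of them. The values $U_a=x^{-a}$ and $W_b=x^b$ give $\varepsilon$ mean zero conditional on each pattern. They are therefore the mean fixed point wherever $F$ is invertible, and the algorithm is pure. ∎

### 5.3 The trade-offs

**Theorem 6.** *There is an absolute constant $K$ with the following property. Let $\pi$ be uniform and $\prod_ix_i\ge q>0$. Take infima over convergent algorithms with at most $N$ weights. Then*
$$\omega_1(1-\omega_1)\frac{2^n}{N^4}\le\inf_{\rm exact}\sigma^2\le\frac Kq\,\frac{2^n}{N^4}\qquad(1\le N\le2^{n/4}),$$
$$\omega_1(1-\omega_1)\frac{2^n}{N^2}\le\inf_{\rm pure}\sigma^2\le\frac Kq\,\frac{2^n}{N^2}\qquad(1\le N\le2^{n/2}),$$
$$\frac{2^n}N\le\inf_{\rm pure}\tau\le\frac K{q^2}\,\frac{2^n}N\qquad(1\le N\le2^{n/2}).$$
*Each upper bound is achieved by an algorithm that depends only on $n$, $N$ and $q$.*

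Proof. The lower bounds follow from Theorems 1, 2 and 3. For $N<9$, the upper bounds follow from algorithm (4), which has $s^2=\omega_1(1-\omega_1)2^n$, and $\tau=2^n$ when $\alpha=1$. Now let $N\ge9$.

For the first bound, apply Theorem 4 with each $\mathcal D_j$ consisting of all patterns on $\lfloor\log_2(N/9)\rfloor$ causes. For the second, let $\mathcal D_1$ and $\mathcal D_3$ consist of all patterns on $\lfloor\log_2(N/3)\rfloor$ causes, and let $\mathcal D_2=\mathcal D_4=\{0\}$. In both cases, choose the learning rate by Theorem 1(b) on the compact set $\{x\in(0,1]^n:\prod_ix_i\ge q\}$.

For the third bound, apply Theorem 5 with $k=\lfloor\log_2(N/2)\rfloor$. The stated ranges of $N$ ensure that there are enough causes for all three constructions. ∎

Fix $q$ and $\omega_1$. By (2), order $2^{n/4}$ weights are then necessary and sufficient for an exact algorithm to match the long-run variance of ML within a constant factor. For pure algorithms the corresponding number is $2^{n/2}$.

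## 6 Generalization to Strong Causes

For fixed $q$ and large $n$, the condition $\prod_ix_i\ge q$ forces most causes to be weak. When all of them may be strong, patterns with many causes almost always produce the effect and carry little information. The same method gives the optimal exponent. Let $H$ be the binary entropy in bits.

**Theorem 7.** *Fix $\xi\in(0,1)$ and $\nu>0$, and let $\pi$ be uniform. Consider exact algorithms with at most $2^{\nu n}$ weights that converge for all $x\in[\xi,1)^n$. Let $\mathcal V_n$ be the infimum of $\sup_{x\in[\xi,1)^n}\sigma^2$ over these algorithms. Then*
$$\lim_{n\to\infty}\frac{\log_2\mathcal V_n}n=1-\max\{H(\delta)+\delta\log_2\xi:\ 0\le\delta\le\tfrac12,\ H(\delta)\le4\nu\}. \tag{19}$$
*For pure algorithms, the same formula holds with $2\nu$ in place of $4\nu$.*

Proof. Let $\theta$ be the maximum in (19). For the lower bound, apply (11) at $x=(\xi,\dots,\xi)$. Grouping $T$ by the number $j$ of causes present gives
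$$\sum_{c\in T}x^c\le\sum_{j=0}^n\min\{2^{4\nu n},2^{nH(j/n)}\}\,\xi^j\le(n+1)2^{\theta n}.$$
For the last step, replace $j/n$ by the smallest $\delta$ with $H(\delta)=\min\{4\nu,H(j/n)\}$. This $\delta$ is feasible in (19) and is at most $j/n$. Hence $\sigma^2\ge(1-\xi)\xi^22^{(1-\theta)n}/(n+1)$.

For the upper bound, fix $\delta\le1/2$ with $H(\delta)<4\nu$. Take four blocks of $n'=\lfloor(n-1)/4\rfloor$ causes. Let $\mathcal D_j$ consist of the patterns on block $j$ with at most $\delta n'$ causes present. Then $d=2^{nH(\delta)/4+o(n)}$, so $9d\le2^{\nu n}$ for large $n$. Also $x^{a+b}\ge\xi^{\delta n}$. Theorem 4, together with Theorem 1(b) on $[\xi,1]^n$, gives
$$\log_2\mathcal V_n\le n\big(1-H(\delta)-\delta\log_2\xi\big)+o(n).$$
Now let $\delta$ approach the maximizer.

For pure algorithms, use $|T|\le2^{2\nu n}$ and the pure algorithm of Theorem 4, which has at most $3d^2$ weights. ∎

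By (2), the corresponding exponent for ML is $1-\log_2(1+\xi)$. Formula (19) reaches it exactly when $4\nu\ge H(\xi/(1+\xi))$. For example, if all powers are at most $1/2$, the worst-case variance of ML has order $(4/3)^n$. An exact GLRW algorithm needs about $2^{0.23n}$ weights to match this exponent, and a pure one needs about $2^{0.46n}$.

## 7 Conclusion

The $\Delta P$ and $PC$ models can be learnt by the same linear algorithm [1], but their optimal costs differ exponentially. For independent fair causes, polynomially many weights cannot improve on the variance or the convergence time of algorithm (4) by more than a polynomial factor without losing exactness. In the regime of Theorem 6, with $q$ and $\omega_1$ fixed, the best improvement in variance has order $N^4$. For pure algorithms it has order $N^2$, and the best improvement in time has order $N$.

Two questions remain open. For general exact algorithms in that regime, we have only placed the optimal convergence time between orders $2^n/N^2$ and $2^n/N$. Also, our lower bounds require exactness on an open set of cause distributions. They do not cover learners that know $\pi$ in advance or accept a small bias.
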